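\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\SSS}{\mathbf{S}}
\newcommand{\ep}{\varepsilon}
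\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lint}{\mathalpha{\ltimes}}
\newcommand{\rint}{\mathalpha{\rtimes}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Reg}{Reg}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Finite-dimensional controllers for linear-quadratic stochastic Volterra problems: Minimal order and sharp regret bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many internal variables a controller needs in linear-quadratic problems for stochastic Volterra integral equations with multiplicative noise and deterministic, singular, non-convolution-type kernels. The controller observes the state and the Brownian motion, is initialized continuously from the free term, and has to serve all square-integrable free terms. Let $G$ be the kernel that maps the mean control to the mean state. Whenever a causal feedback optimal strategy exists, some optimal controller has dimension at most the rank of $G$, whatever the diffusion kernels are. For uniformly positive definite weights, no nonlinear controller can do with fewer variables, and the least worst-case regret of $n$-dimensional linear controllers is the squared $(n+1)$-th Hankel singular value of $G$, up to constants and a squared logarithm. The lower bound holds for nonlinear controllers as well, and the logarithm in the upper bound cannot be removed in general.
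\end{abstract}

\noindent\textbf{Keywords:} Linear-quadratic control; stochastic Volterra integral equation; finite-dimensional controller; Hankel singular value.

\noindent\textbf{2020 Mathematics Subject Classification:} 60H20; 93E20; 93B20; 93B52; 47B35.

\section{Introduction}

A linear-quadratic (LQ) stochastic Volterra control problem is specified by a controlled stochastic Volterra integral equation (SVIE)
\begin{equation}\label{state}
\begin{split}
X(t)=x(t)&+\int_{t_0}^t\{A(t,s)X(s)+B(t,s)u(s)+b(t,s)\}\dd s\\
&+\int_{t_0}^t\{C(t,s)X(s)+D(t,s)u(s)+\sigma(t,s)\}\dd W(s),\quad t\in(t_0,T),
\end{split}
\end{equation}
and by a cost functional
\begin{equation}\label{cost}
J(t_0,x;u)=\bE\int_{t_0}^T\{\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle+2\langle q,X\rangle+2\langle\rho,u\rangle\}\dd t .
\end{equation}
The free term $x$, the kernels $A,B,C,D$ and the weights $Q,S,R$ are deterministic. The kernels may be singular, so that $X$ is in general neither Markovian nor a semimartingale.

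Hamaguchi and Wang \cite{HW1,HW2} solved this problem within the class of \emph{causal feedback strategies}
\begin{equation}\label{feedback}
u(t)=\Xi(t)X(t)+\int_t^T\Gamma(s,t)\Theta(s,t)\dd s+v(t),
\end{equation}
where the \emph{forward state} is defined for $t_0\le t<s<T$ by
\begin{equation}\label{forward}
\begin{split}
\Theta(s,t)=x(s)&+\int_{t_0}^t\{A(s,r)X(r)+B(s,r)u(r)+b(s,r)\}\dd r\\
&+\int_{t_0}^t\{C(s,r)X(r)+D(s,r)u(r)+\sigma(s,r)\}\dd W(r).
\end{split}
\end{equation}
Their optimal gains come from a Riccati--Volterra equation. Other feedback representations are due to Abi Jaber, Miller and Pham \cite{AMP}, Wang, Yong and Zhou \cite{WYZ}, and Gong and Wang \cite{GW}. In each of them the controller carries an infinite-dimensional variable, such as the curve $\Theta(\cdot,t)$. One exception was found in \cite[Remark 5.7]{HW2} and in \cite{WYZ}: when $B=0$, the optimal strategy does not use $\Theta$ at all. For ordinary differential dynamics with \emph{additive} fractional or Gaussian noise, the optimal control is also known to be a state feedback plus a prediction term \cite{KLV,DP}.

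Outside these cases, the standard route to a finite-dimensional controller is to replace all the kernels by sums of $n$ exponentials \cite{AMP}. For the fractional kernel with Hurst index $H$, the quadratures of \cite{BB1} have $L^2$-error at most of order $\exp(-c\sqrt{Hn})$. Those of \cite{BB2} have $L^1$-error at most of order $\exp(-2.38\sqrt{(H+1/2)n})$, which controls weak errors in the uncontrolled rough Heston model. These results approximate the \emph{system}. They do not say how large a \emph{controller} has to be.

Our aim is to answer this question for general kernels. We count the real variables that a controller keeps in addition to its observations of $X$ and $W$. The answer is governed by the solution $G$ of
\begin{equation}\label{G}
G(s,t)=B(s,t)+\int_t^sA(s,r)G(r,t)\dd r,
\end{equation}
which is the kernel of the map from $\bE[u]$ to $\bE[X]$. Let $\rk G$ be the least $n$ for which $G(s,t)=\psi(s)\beta(t)$ on $\{t<s\}$, where $\psi$ has $n$ square-integrable columns. Let $h_n(G)$ be the supremum over $\tau$ of the $(n+1)$-th singular value of $G$ restricted to $\{t<\tau<s\}$. There are two main results.
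\begin{itemize}
\item[(i)] Suppose that a causal feedback optimal strategy exists and that $\rk G<\infty$. Then an optimal strategy is realized by a linear stochastic differential equation (SDE) of dimension $\rk G$ driven by $X$ and $W$. If the weights are uniformly positive definite, then $\rk G$, finite or not, is the least order of any linear or nonlinear controller that is optimal for all free terms. See Theorem \ref{main1}.
\item[(ii)] Suppose that the weights are uniformly positive definite. Let $\bar e_n$ be the least worst-case regret of strategies realized by such an SDE of dimension $n$, and let $e_n$ be the least worst-case regret of all controllers of order $n$ (Definitions \ref{def_order}, \ref{def_policy} and \ref{def_regret}). Then
\[
K^{-1}h_n(G)^2\le e_n\le \bar e_n\le K\,h_n(G)^2\log^2\bigl(2+1/h_n(G)\bigr)
\]
with $K$ independent of $n$. The upper bound, and an exact formula for $e_n$, need only uniform convexity of the cost. For some problems the upper bound is attained, up to a constant, for infinitely many $n$. See Theorem \ref{main2} and Proposition \ref{sharp}.
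\end{itemize}
Since \eqref{G} does not involve $C$ and $D$, we obtain the following.
\begin{itemize}
\item[\underline{Fact.}] For uniformly positive definite weights, memory in the diffusion part does not affect the order of the optimal controller. If the drift part is that of an ordinary differential equation in $\bR^d$, then $d$ internal variables suffice for exact optimality, even when the noise is rough and depends on the state and the control.
\end{itemize}
The exception in \cite{HW2,WYZ} is the case $\rk G=0$ of (i). Three restrictions should be kept in mind. The controller observes $W$, as it does in the works above. The lower bounds concern controllers that serve all free terms, which is the notion of optimality in \cite{HW2}, and whose initialization depends continuously on the free term. Finally, the constant $K$ does depend on $C$ and $D$.

The proofs use several classical ideas. In deterministic tracking, the optimal feedforward term solves an equation with the dimension of the plant, and feedback leaves reachable subspaces unchanged; Section \ref{sec_rep} establishes counterparts of these facts for the Riccati--Volterra equation. The Borsuk--Ulam theorem is used as in the theory of nonlinear widths \cite{DHM}, and the dimension count in Lemma \ref{separate} is that of minimal rank extensions \cite{KW}. Lemmas \ref{parrott} and \ref{complete} are versions of the Adamyan--Arov--Krein theorem \cite{AAK} and of its time-varying forms \cite{Ar,DV}. Their proofs follow the completion arguments of \cite{Pa,JR} and the triangular truncation bound of \cite{KP}. For deterministic discrete-time systems, the analogue of our formula for $e_0$ is the Nehari formula of Sabag, Goel, Lale and Hassibi \cite{SGLH}.

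Section \ref{sec_problem} defines the two classes of controllers, and Section \ref{sec_prelim} collects what we use from \cite{HW2}. Section \ref{sec_rep} relates the optimal gain to $G$. Results (i) and (ii) are proved in Sections \ref{sec_exact} and \ref{sec_regret}, respectively. The Appendix contains three lemmas on deterministic kernels.

\subsection*{Notation}

$W$ is a one-dimensional Brownian motion, and ``adapted'' means progressively measurable for its augmented filtration. We fix $T<\infty$ and put $\bN_0=\{0,1,\dots\}$ and $\triangle=\{(s,t)\,|\,0<t<s<T\}$. An unmarked norm $\|\cdot\|$ is the $L^2$-norm in all variables, including $\omega$. The pseudoinverse of a matrix $M$ is $M^\dagger$, and $s_1\ge s_2\ge\cdots$ denote singular values.
\begin{itemize}
\item $\bH=L^2(0,T;\bR^d)$. Its subspace of functions vanishing on $(0,t)$ is $\bH_t\cong L^2(t,T;\bR^d)$, and $\iota_t$ is multiplication by $\one_{(t,T)}$.
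\item $\cU(t_0,T)$ is the space of adapted square-integrable $\bR^\ell$-valued processes on $(t_0,T)$.
\item Kernels on $\triangle$ are extended by zero to $(0,T)^2$. A kernel $f$ is identified with the operator $v\mapsto\int_0^Tf(\cdot,t)v(t)\dd t$, which has norm $\|f\|_\op$ and adjoint $f^*$. The pointwise transpose is $f^\top$.
\item $(\Gamma\bullet\Theta)(t)=\int_t^T\Gamma(s,t)\Theta(s,t)\dd s$. For $x\in\bH$ we write $(\Gamma\bullet x)(t)=\int_t^T\Gamma(s,t)x(s)\dd s$, so that $\Gamma\bullet x=(\Gamma^\top)^*x$.
\end{itemize}

\section{LQ stochastic Volterra control problems and controllers of finite order}\label{sec_problem}

The following is assumed throughout. It is the assumption of \cite{HW2}, except that $b$ is taken to be square-integrable.

\begin{assum}
\begin{itemize}
\item $A,C\in L^2(\triangle;\bR^{d\times d})$ and $B,D\in L^2(\triangle;\bR^{d\times\ell})$. For $f=C,D$, the function $t\mapsto\|f(\cdot,t)\|$ is essentially bounded, and for each $\ep>0$ there is a finite partition $\{t_i\}$ of $(0,T)$ with $\int_t^{t_{i+1}}|f(s,t)|^2\dd s<\ep$ for a.e.\ $t\in(t_i,t_{i+1})$ and all $i$.
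\item $Q,S,R$ are bounded and measurable, and $Q,R$ are symmetric.
\item $q,\rho$ are adapted and square-integrable. The processes $b,\sigma$ are square-integrable on $\triangle$ and adapted in the second time variable.
\end{itemize}
\end{assum}

An \emph{input condition} is a pair $(t_0,x)$ with $t_0\in[0,T)$ and $x\in\bH_{t_0}$. We put
\[
V(t_0,x)=\inf_{u\in\cU(t_0,T)}J(t_0,x;u),\qquad \Reg(t_0,x;u)=J(t_0,x;u)-V(t_0,x).
\]
The problem is \emph{homogeneous} if $b,\sigma,q,\rho$ vanish. The homogeneous cost and value are denoted by $J^0$ and $V^0$.

A \emph{causal feedback strategy} is a triplet $(\Xi,\Gamma,v)\in L^\infty(0,T;\bR^{\ell\times d})\times L^2(\triangle;\bR^{\ell\times d})\times\cU(0,T)$.

\begin{theo}[{\cite[Theorem 2.4]{HW1}}]\label{wellposed}
For every strategy and input condition, the system \eqref{state}, \eqref{feedback}, \eqref{forward} has exactly one adapted square-integrable solution. It satisfies
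\[
\|X\|+\|u\|+\Bigl(\bE\int_{t_0}^T\sup_{t_0\le t\le s}|\Theta(s,t)|^2\dd s\Bigr)^{1/2}\le K(\|x\|+\|b\|+\|\sigma\|+\|v\|),
\]
where $K$ depends only on $T,A,B,C,D,\Xi,\Gamma$.
\end{theo}

The control so obtained is the \emph{outcome} $(\Xi,\Gamma,v)[t_0,x]$. A strategy is \emph{optimal} if its outcome attains $V(t_0,x)$ at every input condition; see \cite[Lemma 2.7]{HW2}.

\begin{defi}
Let $f\in L^2(\triangle;\bR^{d\times\ell})$. Its \emph{rank} $\rk f\in\bN_0\cup\{\infty\}$ is the least $n$ such that $f(s,t)=\psi(s)\beta(t)$ a.e.\ on $\triangle$ for some $\psi\in L^2(0,T;\bR^{d\times n})$ and some measurable $\beta$. Its \emph{Hankel operators} $\cH_\tau[f]:L^2(0,\tau;\bR^\ell)\to\bH_\tau$ and \emph{Hankel singular values} are
\[
\cH_\tau[f]v=\iota_\tau\int_0^\tau f(\cdot,t)v(t)\dd t,\qquad h_n(f)=\sup_{0<\tau<T}s_{n+1}(\cH_\tau[f]).
\]
\end{defi}

Equivalently, $\rk f$ is the least dimension of a subspace $\Psi\subset\bH$ such that the columns of $f(\cdot,t)$ lie in $\iota_t\Psi$ for a.e.\ $t$. Indeed, if $\psi$ is a basis of $\Psi$, one can take $\beta(t)=(\int_t^T\psi^\top\psi\dd s)^\dagger\int_t^T\psi(s)^\top f(s,t)\dd s$. Comparison with the Hilbert--Schmidt norm gives
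\begin{equation}\label{HS}
(n+1)h_n(f)^2\le\|f\|^2 .
\end{equation}

\begin{defi}\label{def_order}
A strategy $(\Xi,\Gamma,v)$ is \emph{of order $n$} if $\rk\Gamma^\top\le n$, that is, if $\Gamma(s,t)=\gamma(t)\psi(s)^\top$ on $\triangle$ with $\psi\in L^2(0,T;\bR^{d\times n})$ and $\gamma$ measurable.
\end{defi}

Such a strategy can be run without the forward state. For a kernel $f$, put $f_\psi(t)=\int_t^T\psi(s)^\top f(s,t)\dd s$.

\begin{lemm}\label{realize}
For a strategy of order $n$, the relation \eqref{feedback} is equivalent to the following system for $u$ and an $\bR^n$-valued process $Z$:
\begin{equation}\label{Z}
\begin{dcases}
u=\Xi X+\gamma Z+v,\qquad Z(t_0)=\int_{t_0}^T\psi(s)^\top x(s)\dd s,\\
\mathrm dZ=\{(A_\psi-\psi^\top)X+B_\psi u+b_\psi\}\dd t+\{C_\psi X+D_\psi u+\sigma_\psi\}\dd W.
\end{dcases}
\end{equation}
\end{lemm}

\begin{proof}
For any control, put $Z(t)=\int_t^T\psi(s)^\top\Theta(s,t)\dd s$. Since $\Theta(s,s)=X(s)$,
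\[
Z(t)+\int_{t_0}^t\psi(s)^\top X(s)\dd s=\int_{t_0}^T\psi(s)^\top\Theta(s,s\wedge t)\dd s .
\]
Insert \eqref{forward} on the right and apply the ordinary and stochastic Fubini theorems. Their integrability conditions follow from $\psi\in L^2$ and the Cauchy--Schwarz inequality. Hence $Z$ is the process defined in \eqref{Z}, and $\Gamma\bullet\Theta=\gamma Z$.
\end{proof}

Our lower bounds hold in a much larger class.

\begin{defi}\label{def_policy}
A \emph{policy of order $n$} is a map $\bH\ni x\mapsto u^x\in\cU(0,T)$ for which there is a continuous map $\zeta:\bH\to\bR^n$ such that, for every $\tau\in(0,T)$,
\[
\zeta(x)=\zeta(x')\ \text{ and }\ x-x'\in\bH_\tau\quad\Longrightarrow\quad u^x=u^{x'}\ \text{a.e.\ on $(0,\tau)$, a.s.}
\]
\end{defi}

\begin{rem}
Consider a nonlinear controller
\[
u=F_0(t,\omega,Z,X),\qquad \mathrm dZ=F_1(t,\omega,Z,X)\dd t+F_2(t,\omega,Z,X)\dd W,\qquad Z(0)=\zeta(x)\in\bR^n,
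\]
with $\zeta$ continuous, whose closed-loop system is uniquely solvable on every interval $(0,\tau)$. On $(0,\tau)$ this system involves $x$ only through $\zeta(x)$ and $x|_{(0,\tau)}$. It therefore defines a policy of order $n$. A policy may even use the entire past of $X$ and $W$. Continuity of $\zeta$ excludes the coding of a whole function in the digits of one number.
\end{rem}

\begin{lemm}\label{causal}
Let $(X,\Theta,u)$ and $(X',\Theta',u')$ correspond to $(\Xi,\Gamma,v)$ at $(0,x)$ and to $(\Xi,\Gamma,v')$ at $(0,x')$. Suppose that $y=x-x'\in\bH_\tau$ and that $v-v'+\Gamma\bullet y=0$ on $(0,\tau)$. Then $X=X'$ and $u=u'$ on $(0,\tau)$, and $\Theta(s,t)-\Theta'(s,t)=y(s)$ for $t\le\tau$.

In particular, the outcomes at $t_0=0$ of a strategy of order $n$ form a policy of order $n$.
\end{lemm}

\begin{proof}
The difference of the two solutions solves the homogeneous closed-loop system for $(\Xi,\Gamma,v-v')$ at $(0,y)$. Take the solution of the same system at $(\tau,y)$, and extend it to $t\le\tau$ by the zero state, the zero control and the forward state $y(s)$. By hypothesis this is also a solution at $(0,y)$, and uniqueness gives the first assertion.

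For the second, take $\zeta(x)=\int_0^T\psi^\top x\dd s$. If $y\in\bH_\tau$ and $\zeta(y)=0$, then $\Gamma\bullet y=0$ on $(0,\tau)$.
\end{proof}

\begin{defi}\label{def_regret}
When $V$ is finite, the \emph{least regrets of order $n$} are
\[
e_n=\inf\ \sup_{\|x\|\le1}\Reg(0,x;u^x),\qquad
\bar e_n=\inf\ \sup_{0\le t_0<T}\ \sup_{\|x\|\le1}\Reg\bigl(t_0,x;(\Xi,\Gamma,v)[t_0,x]\bigr).
\]
The first infimum is over policies of order $n$, and the second is over strategies of order $n$.
\end{defi}

By Lemma \ref{causal}, $e_n\le\bar e_n$.

\section{Preliminaries}\label{sec_prelim}

We recall the Riccati--Volterra equation of \cite{HW2}. Its unknown is a pair $P=(P^{(1)},P^{(2)})$. The function $P^{(1)}$ is bounded, with values in the symmetric $d\times d$ matrices. The kernel $P^{(2)}(s_1,s_2,t)=P^{(2)}(s_2,s_1,t)^\top$ is absolutely continuous in $t\in[0,s_1\wedge s_2]$, with derivative $\dot P^{(2)}$, and
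\begin{equation}\label{Pint}
(s_1,s_2)\mapsto\sup_t|P^{(2)}(s_1,s_2,t)|+\int_0^{s_1\wedge s_2}|\dot P^{(2)}(s_1,s_2,t)|\dd t\quad\text{is square-integrable.}
\end{equation}
The operators
\[
(\cP^tx)(s)=P^{(1)}(s)x(s)+\int_t^TP^{(2)}(s,s',t)x(s')\dd s'
\]
on $\bH_t$ are self-adjoint and uniformly bounded in $t$. For kernels $M,M'$ on $\triangle$, put
\[
(P\rint M)(\cdot,t)=\cP^tM(\cdot,t),\qquad (M^\top\lint P\rint M')(t)=\int_t^TM(s,t)^\top(P\rint M')(s,t)\dd s,
\]
and define
\begin{gather*}
\QQ=Q+C^\top\lint P\rint C,\qquad \SSS=S+D^\top\lint P\rint C,\qquad \RR=R+D^\top\lint P\rint D,\\
\hat\Xi(t)=-\RR(t)^\dagger\SSS(t),\qquad \hat\Gamma(s,t)=-\RR(t)^\dagger(P\rint B)(s,t)^\top .
\end{gather*}
The Riccati--Volterra equation reads
\begin{equation}\label{RV}
\begin{dcases}
P^{(1)}(t)=\QQ(t)+\SSS(t)^\top\hat\Xi(t),\\
P^{(2)}(s,t,t)=(P\rint A)(s,t)+(P\rint B)(s,t)\hat\Xi(t),\\
\dot P^{(2)}(s_1,s_2,t)=-(P\rint B)(s_1,t)\hat\Gamma(s_2,t).
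\end{dcases}
\end{equation}
A solution is \emph{regular} if $\RR\ge0$, $\hat\Xi\in L^\infty$, $\hat\Gamma\in L^2$, $\RR\hat\Xi=-\SSS$ and $\RR\hat\Gamma=-(P\rint B)^\top$. There is at most one regular solution \cite[Corollary 5.6]{HW2}. We shall refer to four conditions.
\begin{itemize}
\item[(S)] A causal feedback optimal strategy exists.
\item[(UC)] For some $\lambda>0$, $J^0(0,0;u)\ge\lambda\|u\|^2$ for all $u\in\cU(0,T)$.
\item[(ND)] Equation \eqref{RV} has a regular solution, each $\cP^t$ is invertible, and $\sup_t\|(\cP^t)^{-1}\|_\op<\infty$.
\item[(PD)] For some $\lambda>0$, $\begin{psmallmatrix}Q&S^\top\\S&R\end{psmallmatrix}\ge\lambda I$ a.e.
\end{itemize}

\begin{theo}[{\cite[Theorem 5.3 and its proof, Corollaries 5.4 and 5.5, Theorem 6.5]{HW2}}]\label{known}
Under {\rm(S)}, equation \eqref{RV} has a regular solution, and $V^0(t,x)=\langle\cP^tx,x\rangle$. Moreover, there is $\hat v\in\cU(0,T)$, equal to zero in the homogeneous problem, such that
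\begin{equation}\label{square}
\Reg(t_0,x;u)=\|\RR^{1/2}w\|^2,\qquad w=u-\hat\Xi X-\hat\Gamma\bullet\Theta-\hat v,
\end{equation}
for all input conditions and all controls. Condition {\rm(UC)} implies {\rm(S)} and the uniform positive definiteness of $\RR$.
\end{theo}

Under (S), $P$ always denotes the regular solution, and we put
\begin{equation}\label{N}
N(s,t)=-\hat\Gamma(s,t)^\top\RR(t)^{1/2}.
\end{equation}
Since $P\rint B=N\RR^{1/2}$ and $\hat\Gamma^\top=-(P\rint B)\RR^\dagger$, we have
\begin{equation}\label{ranks}
\rk N=\rk(P\rint B)=\rk\hat\Gamma^\top .
\end{equation}

\begin{lemm}\label{PD}
{\rm(PD)} implies {\rm(UC)} and {\rm(ND)}.
\end{lemm}

\begin{proof}
We have $J^0(t,x;u)\ge\lambda(\|X\|^2+\|u\|^2)$, which gives (UC). Taking expectations in the homogeneous state equation, we get $x=(I-A)\bE[X]-B\bE[u]$. Hence $\langle\cP^tx,x\rangle=V^0(t,x)\ge c\|x\|^2$, with $c>0$ independent of $t$.
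\end{proof}

\section{Representation of the optimal gain}\label{sec_rep}

In this section we assume (S). The \emph{mean system} is the homogeneous system with $C=D=0$ and deterministic controls. For $x\in\bH_r$ and $u\in L^2(r,T;\bR^\ell)$, its state and forward state are given by
\[
\xi=x+A\xi+Bu,\qquad \theta(s,t)=x(s)+\int_r^t\{A(s,p)\xi(p)+B(s,p)u(p)\}\dd p .
\]
We write $\theta_t=\iota_t\theta(\cdot,t)\in\bH_t$. Theorem \ref{wellposed} and Lemma \ref{causal} apply to this system. For deterministic $v$ its closed-loop solution is deterministic, because the expectation solves the same equations. Note that $P,\hat\Xi,\hat\Gamma$ still belong to the original stochastic problem.

A square-integrable Volterra kernel has a square-integrable Volterra resolvent \cite[Chapter 9]{GLS}. Thus $\cE=(I-A)^{-1}$ is bounded, maps each $\bH_t$ onto itself, and satisfies $G(\cdot,t)=\cE B(\cdot,t)$. We introduce two parallel sets of symbols:
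\begin{align*}
&\cT^0_t=\cE|_{\bH_t}, && f_0=G, && w_0=u,\\
&\cT^1_t=\cP^t, && f_1=P\rint B, && w_1=u-\hat\Xi\xi-\hat\Gamma\bullet\theta .
\end{align*}
In both cases $f_k(\cdot,t)=\cT^k_tB(\cdot,t)$.

\begin{theo}\label{rep}
For $k=0,1$, $0\le r\le t<T$, $x\in\bH_r$ and $u\in L^2(r,T;\bR^\ell)$,
\begin{equation}\label{key}
\cT^k_t\theta_t=\iota_t\Bigl(\cT^k_rx+\int_r^tf_k(\cdot,p)w_k(p)\dd p\Bigr).
\end{equation}
\end{theo}

\begin{proof}
\underline{The case $k=0$}: Neither side depends on $u|_{(t,T)}$, so we may take $u=0$ there. Then $\xi=\cE x+\int_r^tG(\cdot,p)u(p)\dd p$. The state equation on $(t,T)$ reads $\iota_t\xi=\theta_t+A\iota_t\xi$, that is, $\iota_t\xi=\cE\theta_t$.

\underline{The case $k=1$}: Put $\mu(s,p)=A(s,p)\xi(p)+B(s,p)u(p)$. For a.e.\ $s>t$ and $s'>r$, the product rule gives
\begin{align*}
&P^{(2)}(s,s',t\wedge s')\theta(s',t\wedge s')-P^{(2)}(s,s',r)x(s')\\
&\qquad=\int_r^{t\wedge s'}\{\dot P^{(2)}(s,s',p)\theta(s',p)+P^{(2)}(s,s',p)\mu(s',p)\}\dd p .
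\end{align*}
Integrate over $s'\in(r,T)$, use $\theta(s',s')=\xi(s')$, and add the identity
\[
P^{(1)}(s)(\theta(s,t)-x(s))=\int_r^tP^{(1)}(s)\mu(s,p)\dd p .
\]
Fubini's theorem applies for a.e.\ $s$, by \eqref{Pint} and because $|x(s')|+\int_r^{s'}|\mu(s',p)|\dd p$ is square-integrable in $s'$. We obtain
\begin{align*}
(\cP^t\theta_t)(s)-(\cP^rx)(s)=\int_r^t\Bigl\{&\bigl((P\rint A)(s,p)-P^{(2)}(s,p,p)\bigr)\xi(p)+(P\rint B)(s,p)u(p)\\
&+\int_p^T\dot P^{(2)}(s,s',p)\theta(s',p)\dd s'\Bigr\}\dd p .
\end{align*}
By the last two equations of \eqref{RV}, the integrand equals $(P\rint B)(s,p)w_1(p)$.
\end{proof}

\begin{cor}\label{hankel}
There are invertible operators $\cM_\tau$ on $L^2(0,\tau;\bR^\ell)$, with $\|\cM_\tau\|_\op$ and $\|\cM_\tau^{-1}\|_\op$ bounded in $\tau$, such that
\[
\cH_\tau[P\rint B]=\cP^\tau\cE^{-1}\,\cH_\tau[G]\,\cM_\tau .
\]
Hence $h_n(P\rint B)\le Kh_n(G)$, and under {\rm(ND)} also $h_n(G)\le Kh_n(P\rint B)$, with $K$ independent of $n$.
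\end{cor}

\begin{proof}
Take $r=0$ and $x=0$. By Theorem \ref{wellposed}, the map $u\mapsto w_1$ is bounded on $L^2(0,T;\bR^\ell)$. It has a bounded inverse, which sends $w_1$ to the outcome of $(\hat\Xi,\hat\Gamma,w_1)$ in the mean system. Both maps are causal by Lemma \ref{causal}. So $\cM_\tau:w_1|_{(0,\tau)}\mapsto u|_{(0,\tau)}$ is well defined and has the stated bounds. Finally, \eqref{key} gives $\cE\theta_\tau=\cH_\tau[G]u$ and $\cP^\tau\theta_\tau=\cH_\tau[P\rint B]w_1$.
\end{proof}

The rank of a kernel can exceed the ranks of all its Hankel operators, so the next statement needs a separate argument.

\begin{theo}\label{rank}
We have $\rk(P\rint B)\le\rk G$, with equality under {\rm(ND)}.
\end{theo}

\begin{proof}
Let $\{i,j\}=\{0,1\}$ and suppose that every $\cT^i_t$ is invertible. It suffices to show that $\rk f_j\le\rk f_i$.

Define $U_k(t,r):\bH_r\to\bH_t$ by $U_k(t,r)x=\theta_t$, where $u$ is chosen so that $w_k=0$. Uniqueness gives $U_k(t,r')U_k(r',r)=U_k(t,r)$ for $r\le r'\le t$. By the Cauchy--Schwarz inequality and Theorem \ref{wellposed},
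\begin{equation}\label{short}
\|U_k(t,r)x-\iota_tx\|\le K\Bigl(\int_r^t\{\|A(\cdot,p)\|^2+\|B(\cdot,p)\|^2\}\dd p\Bigr)^{1/2}\|x\|.
\end{equation}

Let $\Psi\subset\bH$ be a finite-dimensional space such that the columns of $f_i(\cdot,t)$ lie in $\iota_t\Psi$ for a.e.\ $t$. Put $\Phi_t=(\cT^i_t)^{-1}\iota_t\Psi$. Then the columns of $B(\cdot,t)$ lie in $\Phi_t$ for a.e.\ $t$. By \eqref{key} with $k=i$, if $x\in\Phi_r$ then $\theta_t\in\Phi_t$ for every control. Therefore
\[
U_j(t,r)\Phi_r\subset\Phi_t,\qquad U_i(t,r)\Phi_r=\Phi_t .
\]
We claim that $U_j(t,0)\Phi_0=\Phi_t$ for all $t\in[0,T)$. We use two observations.
\begin{itemize}
\item[(a)] Fix $t>0$. As $r\uparrow t$, the maps $U_j(t,r)U_i(r,0):\Phi_0\to\Phi_t$ converge, by \eqref{short}, to the surjection $U_i(t,0)$. Surjectivity is an open condition in finite dimensions. Thus $U_j(t,r)\Phi_r=\Phi_t$ for $r<t$ close to $t$.
\item[(b)] Fix $r$. As $t\downarrow r$, $U_j(t,r)x\to x$ for each $x\in\Phi_r$, so $U_j(t,r)$ is eventually injective on $\Phi_r$. Since $\dim\Phi_t\le\dim\Phi_r$, we get $U_j(t,r)\Phi_r=\Phi_t$ for $t>r$ close to $r$.
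\end{itemize}
Let $t^*$ be the supremum of those $t$ for which the claim holds on $[0,t]$. By (b), $t^*>0$. If $t^*<T$, then the claim holds at $t^*$ by (a) and slightly beyond $t^*$ by (b), a contradiction. The claim follows.

By the claim and \eqref{key} with $k=j$, the columns of $f_j(\cdot,t)=\cT^j_tB(\cdot,t)$ lie in $\cT^j_tU_j(t,0)\Phi_0=\iota_t\cT^j_0\Phi_0$ for a.e.\ $t$. Hence $\rk f_j\le\dim\Phi_0=\dim\Psi$.
\end{proof}

\section{Optimal controllers of finite order}\label{sec_exact}

The next lemma measures the cost of failing to distinguish two free terms.

\begin{lemm}\label{two}
Assume {\rm(S)}. If $x-x'\in\bH_\tau$ and $u=u'$ on $(0,\tau)$, then
\[
\|\cH_\tau[N]^*(x-x')\|\le\Reg(0,x;u)^{1/2}+\Reg(0,x';u')^{1/2}.
\]
\end{lemm}

\begin{proof}
Let $w,w'$ be as in \eqref{square}. Lemma \ref{causal} with $\Xi=0$ and $\Gamma=0$ gives $w-w'=-\hat\Gamma\bullet(x-x')$ on $(0,\tau)$. By \eqref{N}, $\RR^{1/2}(w-w')=\cH_\tau[N]^*(x-x')$ there. Now use \eqref{square} and the triangle inequality.
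\end{proof}

We can now state the first main result.

\begin{theo}\label{main1}
Assume {\rm(S)} and let $n\in\bN_0$. The following are equivalent:
\begin{itemize}
\item[(i)] there is a causal feedback optimal strategy of order $n$;
\item[(ii)] there is a policy of order $n$ with $\Reg(0,x;u^x)=0$ for all $x\in\bH$;
\item[(iii)] $\rk(P\rint B)\le n$.
\end{itemize}
They all hold if
\begin{itemize}
\item[(iv)] $\rk G\le n$.
\end{itemize}
Under {\rm(ND)}, and in particular under {\rm(PD)}, the four conditions are equivalent.
\end{theo}

\begin{proof}
\underline{(iii)\,$\Rightarrow$\,(i)}: The strategy $(\hat\Xi,\hat\Gamma,\hat v)$ is optimal by \eqref{square} and has order $n$ by \eqref{ranks}.

\underline{(i)\,$\Rightarrow$\,(ii)}: This is the last assertion of Lemma \ref{causal}.

\underline{(ii)\,$\Rightarrow$\,(iii)}: Let $\zeta$ be as in Definition \ref{def_policy}. If $\zeta(x)=\zeta(x')$ and $x-x'\in\bH_\tau$, then Lemma \ref{two} gives $\cH_\tau[N]^*(x-x')=0$. By Lemma \ref{separate}, $\rk N\le n$. Now use \eqref{ranks}.

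The assertions on (iv) follow from Theorem \ref{rank} and Lemma \ref{PD}.
\end{proof}

Since $\rk G=0$ exactly when $B=0$, we get a converse to \cite[Remark 5.7]{HW2}.

\begin{cor}
Under {\rm(PD)}, a policy of order $0$ that is optimal for all free terms exists if and only if $B=0$.
\end{cor}

This does not conflict with the optimality of state feedback for SDEs. In that setting the free term is constant, so $\Theta(s,t)=X(t)$ and $Z(t)$ is a linear function of $X(t)$.

If $A$ and $B$ are convolution kernels, then $G(s,t)=g(s-t)$ for a function $g$ that is square-integrable on compact subsets of $[0,T)$. The kernels $C,D$ remain arbitrary in the next statement.

\begin{cor}
Assume {\rm(PD)}, and let $A,B$ be convolution kernels. An optimal strategy or policy of finite order exists if and only if $g(r)=M_1e^{rM_2}M_3$ a.e.\ for some matrices $M_1,M_2,M_3$. The least order is then the least possible size of $M_2$, that is, the McMillan degree of $g$.
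\end{cor}

\begin{proof}
In view of Theorem \ref{main1}, this is Kronecker's theorem on a finite interval, whose proof we recall. If $g$ has the stated form, then $G(s,t)=(M_1e^{sM_2})(e^{-tM_2}M_3)$, so $\rk G$ is at most the size of $M_2$.

Conversely, let $\rk G=n<\infty$. Then every $\cH_\tau[G]$ has rank at most $n$. Let $g_0$ be an entry of $g$, and let $\chi\in C_c^\infty(0,\tau)$ be a probability density. The derivatives $g_0*\chi^{(k)}$, $0\le k\le n$, of $g_0*\chi$ are linearly dependent on $(\tau,T)$. Normalize the coefficients of the dependence and let $\tau\to0$ along a subsequence. We find that $g_0$ solves a non-trivial linear differential equation with constant coefficients, in the sense of distributions. Hence $g$ has the stated form. A triplet $(M_1,M_2,M_3)$ of least size is controllable and observable. Its size therefore equals the rank of $\cH_\tau[G]$, which is at most $n$.
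\end{proof}

\begin{rem}
Suppose that $A(t,s)=A_0(s)$ and $B(t,s)=B_0(s)$ are bounded. Then $G(s,t)=Y(s)Y(t)^{-1}B_0(t)$, where $Y$ is the fundamental matrix of $A_0$. So $\rk G\le d$, which gives the Fact in the Introduction.

As an example, take $d=\ell=1$, the cost $\bE\int_{t_0}^T(X^2+u^2)\dd t$, and
\[
X(t)=x(t)+\int_{t_0}^tu(s)\dd s+\int_{t_0}^tC(t,s)X(s)\dd W(s),
\]
for instance with $C(t,s)=(t-s)^{H-1/2}$ and $H>0$. Here $P^{(1)}\ge1$. Let $m\ge1$ solve $m''=P^{(1)}m$ with $m(T)=1$ and $m'(T)=0$, and put $\psi=P^{(1)}m$. The pair $P$ is also the regular solution of \eqref{RV} for the data $C=0$ and $Q=P^{(1)}$. Uniqueness and a direct substitution, using $\int_r^T\psi\dd s=-m'(r)$, give
\[
P^{(2)}(s_1,s_2,t)=-\psi(s_1)\psi(s_2)\int_t^{s_1\wedge s_2}\frac{\mathrm dr}{m(r)^2},\qquad (P\rint B)(s,t)=\frac{\psi(s)}{m(t)} .
\]
What remains of \eqref{RV} is an equation for a function of one variable:
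\[
P^{(1)}(t)=1+\int_t^TP^{(1)}(s)C(s,t)^2\dd s-\int_t^T\Bigl(\frac1{m(r)}\int_r^T\psi(s)C(s,t)\dd s\Bigr)^2\dd r .
\]
The optimal controller is the scalar system
\[
u=-Z/m,\qquad \mathrm dZ=-(\psi X+m'u)\dd t+C_\psi X\dd W,\qquad Z(t_0)=\int_{t_0}^T\psi x\dd s .
\]
\end{rem}

\section{Regret of controllers of a given order}\label{sec_regret}

In this section $K$ denotes constants that depend only on the data of the problem. We first show that an error in the gain matters only through its operator norm. This is needed because our approximate gains are not known to be bounded in $L^2(\triangle)$.

\begin{lemm}\label{stable}
Assume {\rm(S)}. There are $\ep_0,K>0$ with the following property. If $\Gamma\in L^2(\triangle;\bR^{\ell\times d})$ and $\ep=\|(\Gamma-\hat\Gamma)^\top\|_\op\le\ep_0$, then for all input conditions
\[
\Reg\bigl(t_0,x;(\hat\Xi,\Gamma,\hat v)[t_0,x]\bigr)\le K\ep^2(1+\|x\|)^2 .
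\]
\end{lemm}

\begin{proof}
Let $(X,\Theta,u)$ be the closed-loop solution and put $\Delta=\Gamma-\hat\Gamma$. The process in \eqref{square} is $w=\Delta\bullet\Theta$, and $\|w\|<\infty$. Denote by $\mu(s,r)$ and $\nu(s,r)$ the drift and diffusion integrands in \eqref{forward}. For a.e.\ $t$, the Fubini theorems give
\[
w(t)=(\Delta\bullet x)(t)+\int_{t_0}^t(\Delta\bullet\mu(\cdot,r))(t)\dd r+\int_{t_0}^t(\Delta\bullet\nu(\cdot,r))(t)\dd W(r).
\]
Apply Minkowski's inequality to the second term and It\^o's isometry to the third:
\[
\|w\|\le\ep\Bigl\{\|x\|+\Bigl(\bE\Bigl[\Bigl(\int_{t_0}^T\|\mu(\cdot,r)\|_{\bH}\dd r\Bigr)^2\Bigr]\Bigr)^{1/2}+\Bigl(\bE\int_{t_0}^T\|\nu(\cdot,r)\|_{\bH}^2\dd r\Bigr)^{1/2}\Bigr\}.
\]
By Assumption 1, the expression in braces is at most $K(1+\|x\|+\|X\|+\|u\|)$.

The triplet $(X,\Theta,u)$ is also the closed-loop solution for $(\hat\Xi,\hat\Gamma,\hat v+w)$. Theorem \ref{wellposed} therefore gives $\|X\|+\|u\|\le K(1+\|x\|+\|w\|)$, with $K$ independent of $\Gamma$. For small $\ep_0$ we conclude that $\|w\|\le K\ep(1+\|x\|)$. Since $\RR$ is bounded, \eqref{square} finishes the proof.
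\end{proof}

Put $\Lambda(h)=h\log(2+1/h)$ for $h>0$, and $\Lambda(0)=0$. This function is increasing, and $\Lambda(ch)\le c\Lambda(h)$ for $c\ge1$. The second main result is as follows.

\begin{theo}\label{main2}
Assume {\rm(UC)}. There is $K>0$ such that the following hold for every $n\in\bN_0$:
\begin{itemize}
\item[(i)] $e_n=h_n(N)^2$;
\item[(ii)] $e_n\le Kh_n(G)^2$ and $\bar e_n\le K\Lambda(h_n(G))^2$;
\item[(iii)] if {\rm(ND)} holds as well, in particular under {\rm(PD)}, then $\bar e_n\ge e_n\ge K^{-1}h_n(G)^2$.
\end{itemize}
\end{theo}

\begin{proof}
\underline{The lower bound in (i)}: Fix a policy of order $n$ and a time $\tau$. Choose an $(n+1)$-dimensional subspace of $\bH_\tau$ on which $\|\cH_\tau[N]^*y\|\ge s_{n+1}(\cH_\tau[N])\|y\|$. By the Borsuk--Ulam theorem, it contains a unit vector $y$ with $\zeta(y)=\zeta(-y)$. Then $u^y=u^{-y}$ on $(0,\tau)$, and Lemma \ref{two} gives
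\[
2s_{n+1}(\cH_\tau[N])\le\Reg(0,y;u^y)^{1/2}+\Reg(0,-y;u^{-y})^{1/2}.
\]
Hence $e_n\ge h_n(N)^2$.

\underline{The upper bound in (i)}: Let $\delta>h_n(N)$. Lemma \ref{complete}, with $m$ large, provides a kernel $L$ vanishing on $\triangle$ and a kernel $F(s,t)=\psi(s)\beta(t)$ such that $\psi$ has $n$ columns and $\|N+L-F\|_\op\le\delta$. Define
\[
\zeta(x)=\int_0^T\psi^\top x\dd s,\qquad w^x=\RR^{-1/2}(N+L-F)^*x,\qquad u^x=(\hat\Xi,\hat\Gamma,\hat v+w^x)[0,x].
\]
Suppose that $y\in\bH_\tau$ and $\zeta(y)=0$. Then $F^*y=0$, and $(L^*y)(t)=\int_0^tL(s,t)^\top y(s)\dd s=0$ for $t<\tau$. Thus $w^y=\RR^{-1/2}N^*y=-\hat\Gamma\bullet y$ on $(0,\tau)$. By Lemma \ref{causal}, $x\mapsto u^x$ is a policy of order $n$. By \eqref{square}, its regret is $\|(N+L-F)^*x\|^2\le\delta^2\|x\|^2$.

\underline{Proof of (ii) and (iii)}: Both $\RR$ and $\RR^{-1}$ are bounded, so $h_n(N)$ and $h_n(P\rint B)$ are comparable uniformly in $n$. The assertions on $e_n$ now follow from (i) and Corollary \ref{hankel}.

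It remains to bound $\bar e_n$. Put
\[
a_n=\inf\{\|N-g\|_\op\,|\,g\in L^2(\triangle;\bR^{d\times\ell}),\ \rk g\le n\},\qquad h=h_n(N).
\]
If $h=0$, then $a_n=0$, by Lemma \ref{complete} with $\delta=(1+\|N\|)/\sqrt m$ and $m\to\infty$. If $h>0$, apply that lemma with $m=\lceil\|N\|^2/h^2\rceil$ and $\delta=3h$. Since $n+1\le m$ by \eqref{HS}, we get $a_n\le3h(4+2\log_2m)$. In both cases
\[
a_n\le K\Lambda(h)\le K\Lambda(h_n(G)).
\]
If $\rk g\le n$ and $\Gamma=-\RR^{-1/2}g^\top$, then $(\hat\Xi,\Gamma,\hat v)$ has order $n$ and $(\Gamma-\hat\Gamma)^\top=(N-g)\RR^{-1/2}$. By Lemma \ref{stable}, there is $\ep_1>0$ such that $\bar e_n\le Ka_n^2$ whenever $a_n<\ep_1$. Theorem \ref{wellposed} and \eqref{square}, applied to $(\hat\Xi,0,\hat v)$, show that $\bar e_0<\infty$. If $a_n\ge\ep_1$, then $\bar e_n\le\bar e_0\le\bar e_0\ep_1^{-2}a_n^2$. Thus $\bar e_n\le Ka_n^2$ for all $n$.
\end{proof}

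By \eqref{HS}, every problem satisfying (UC) has $\bar e_n=O(n^{-1}\log^2n)$. For specific drift kernels, the theorem identifies the rate.

\begin{cor}
Assume {\rm(PD)} and $d=\ell=1$, and let $C,D$ be any kernels allowed by Assumption 1.
\begin{itemize}
\item[(i)] Let $A(s,t)=a_0(s-t)^{\alpha-1}$ and $B(s,t)=b_0(s-t)^{\alpha-1}$, with $b_0\ne0$ and $\frac12<\alpha<1$. Then
\[
\lim_{n\to\infty}\frac{\log e_n}{\sqrt n}=\lim_{n\to\infty}\frac{\log\bar e_n}{\sqrt n}=-2\pi\sqrt{2\alpha}.
\]
\item[(ii)] Let $A=0$ and $B(s,t)=\one_{\{s-t>\delta\}}$, with $0<\delta<T$. Then for $n\ge2$,
\[
K^{-1}n^{-2}\le e_n\le Kn^{-2},\qquad \bar e_n\le Kn^{-2}\log^2n .
\]
\end{itemize}
\end{cor}

\begin{proof}
We use the variables $p=s-\tau\in(0,T-\tau)$ and $p'=\tau-t\in(0,\tau)$.

(i) In the mean system with $x=0$ we have $\theta_\tau=\cH_\tau[B](u+a_0b_0^{-1}Gu)$. The operator $I+a_0b_0^{-1}G$ has a bounded causal inverse. By \eqref{key}, $h_n(G)$ and $h_n(B)$ are comparable uniformly in $n$.

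Let $\mathcal L$ be the operator on $L^2(0,1)$ with kernel $(p+p')^{\alpha-1}$. The kernel of $\cH_\tau[B]$ is $b_0(p+p')^{\alpha-1}$, so restriction and scaling give
\[
|b_0|(T/2)^\alpha s_{n+1}(\mathcal L)\le h_n(B)\le|b_0|T^\alpha s_{n+1}(\mathcal L).
\]
By a theorem of Laptev \cite{La}, the number of singular values of $\mathcal L$ above $\ep$ is asymptotic to $\log^2(1/\ep)/(2\pi^2\alpha)$ as $\ep\to0$. Hence $\log h_n(G)\sim-\pi\sqrt{2\alpha n}$, and Theorem \ref{main2} applies.

(ii) The kernel of $\cH_\tau[G]$ is $1-\one_{\{p+p'<\delta\}}$. Up to a rank-one term, a sign and a reflection, this is a restriction of the integration operator on $(0,\delta)$. For $\tau=T/2$, its restriction to a small square centred at $(\delta/2,\delta/2)$ is a reflected integration operator. The $n$-th singular value of an integration operator is of exact order $1/n$, and hence so is $h_n(G)$.
\end{proof}

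Finally, we show that the upper bound for $\bar e_n$ cannot be improved.

\begin{prop}\label{sharp}
There is a scalar homogeneous problem with $A=C=D=S=0$ and $Q=R=1$ such that $h_n(G)>0$ for all $n$ and $\limsup_{n\to\infty}\bar e_n/\Lambda(h_n(G))^2>0$.
\end{prop}

\begin{proof}
\underline{The kernel}: Put $m_1=4$, $m_{k+1}=m_k(m_k^2+1)$ and $\ep_k=m_k^{-3}$. Choose disjoint open intervals $\cJ_k\subset(0,T)$. For fixed $k$, write $m=m_k$ and split $\cJ_k$ into consecutive intervals $I_1,\dots,I_m$. Choose $\varphi_i\in L^2(I_i;\bR^{m^2+1})$ with orthonormal components, and define
\[
B_k(s,t)=\ep_k\sum_{i>j}\frac{\langle\varphi_i(s),\varphi_j(t)\rangle}{i-j},\qquad G=B=\sum_kB_k .
\]
Then $\kappa_k:=\|B_k\|\le2m_k^{-3/2}$, so $B\in L^2(\triangle)$.

For $\tau\in\cJ_k$, the operator $\cH_\tau[B]=\cH_\tau[B_k]$ has rank at most $m_{k+1}$, and its norm is at most $2\pi\ep_k$ by Hilbert's inequality. Its rank exceeds $m_k^2$ when $\tau$ is the right endpoint of $I_1$. For $\tau\notin\bigcup_k\cJ_k$ it vanishes. Hence $h_n(B)>0$ for all $n$, and $h_{m_k}(B)\le2\pi\ep_k$.

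Let $\mathsf T$ be the $m\times m$ matrix with entries $\one_{\{i>j\}}/(i-j)$. Testing on a constant vector gives $\|\mathsf T\|_\op\ge\log m-1$.

\underline{The regret}: Take a strategy $(\Xi,\Gamma,v)$ of order $m$, with $\Gamma(s,t)=\gamma(t)\psi(s)^\top$, and let $\eta^2$ be its worst-case regret. We claim that
\begin{equation}\label{claim}
\ep_k\|\mathsf T\|_\op\le2\eta+18\kappa_k^3 .
\end{equation}
The left-hand side equals $\|B_k\|_\op\le\kappa_k$, so we may assume that $\eta\le\kappa_k$.

Let $t_0=\inf\cJ_k$, and let $x\in L^2(\cJ_k)$ with $\|x\|\le1$. The optimal control is $\hat u^x=-(I+B_k^*B_k)^{-1}B_k^*x$. It satisfies
\[
\Reg(t_0,x;u)\ge\|u-\hat u^x\|^2,\qquad \|\hat u^x\|\le\kappa_k,\qquad \|\hat u^x+B_k^*x\|\le\kappa_k^3 .
\]
The control $u^x=(\Xi,\Gamma,0)[t_0,x]$ is half the difference of the outcomes of $(\Xi,\Gamma,v)$ at $x$ and $-x$. Therefore $\|u^x-\hat u^x\|\le\eta$ and $\|u^x\|\le2\kappa_k$.

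Define the bounded operator $\cD y=(\Xi y+\Gamma\bullet y)|_{\cJ_k}$ on $L^2(\cJ_k)$. On $\cJ_k$, the relation \eqref{feedback} reads
\[
u^x(t)=(\cD x)(t)+\int_{t_0}^t(\cD B_k(\cdot,r))(t)\,u^x(r)\dd r .
\]
By Minkowski's inequality, $\|u^x-\cD x\|_{L^2(\cJ_k)}\le2\kappa_k^2\|\cD\|_\op$. As $\kappa_k\le\frac12$, this gives first $\|\cD\|_\op\le4\kappa_k$ and then
\[
\|\cD+B_k^*\|_\op\le\eta+9\kappa_k^3 .
\]
Choose a unit vector $z\in\bR^{m^2+1}$ such that the functions $x_i=\langle\varphi_i,z\rangle$ satisfy $\int_{I_i}\psi^\top x_i\dd s=0$ for $i=1,\dots,m$. This is possible because there are only $m^2$ linear constraints. The $x_i$ are orthonormal, and each $\cD x_i$ is supported in $I_i$. So the compression of $\cD+B_k^*$ to their span is a diagonal matrix plus $\ep_k\mathsf T^\top$. Removing the diagonal of a matrix at most doubles its norm, and \eqref{claim} follows.

Since $\kappa_k^3=o(\ep_k)$, we obtain $\bar e_{m_k}\ge c\,\ep_k^2\log^2(1/\ep_k)\ge c'\Lambda(h_{m_k}(G))^2$ for large $k$, with constants $c,c'>0$.
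\end{proof}

\appendix
\section{Appendix: Auxiliary lemmas}

\begin{lemm}\label{separate}
Let $f\in L^2(\triangle;\bR^{d\times\ell})$, and let $\zeta:\bH\to\bR^n$ be continuous. Suppose that, for every $\tau\in(0,T)$, the conditions $\zeta(x)=\zeta(x')$ and $x-x'\in\bH_\tau$ imply $\cH_\tau[f]^*(x-x')=0$. Then $\rk f\le n$.
\end{lemm}

\begin{proof}
Let $\cV_\tau\subset\bH_\tau$ be the closure of the range of $\cH_\tau[f]$, with $\cV_0=\{0\}$. Then $\iota_{\tau'}\cV_\tau\subset\cV_{\tau'}$ for $\tau<\tau'$. The set $O=\{x\,|\,\zeta(x)\ne\zeta(-x)\}$ is open, and the hypothesis gives
\begin{equation}\label{O}
x\in\bH_\tau,\ x\not\perp\cV_\tau\quad\Longrightarrow\quad x\in O .
\end{equation}
By the Borsuk--Ulam theorem, no linear map $\bR^{n+1}\to\bH$ sends the boundary of the cube $[-1,1]^{n+1}$ into $O$.

We also use the following fact. If $\dim\Psi<\infty$ and $z\in\bH_t$, then
\begin{equation}\label{F}
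\iota_\tau z\in\iota_\tau\Psi\ \text{along a sequence }\tau\downarrow t\quad\Longrightarrow\quad z\in\iota_t\Psi .
\end{equation}
Indeed, the non-empty affine spaces $\{y\in\Psi\,|\,\iota_\tau y=\iota_\tau z\}$ decrease as $\tau\downarrow t$, so they are eventually constant.

\underline{Step 1: A dimension count}. Put $\mathsf d(\tau,\tau')=\dim(\cV_{\tau'}\ominus\iota_{\tau'}\cV_\tau)$. We show that
\begin{equation}\label{count}
\sum_{i=1}^m\mathsf d(\tau_{i-1},\tau_i)\le n\qquad\text{whenever }0\le\tau_0<\dots<\tau_m<T .
\end{equation}
The space $Y_i=\cV_{\tau_i}\ominus\iota_{\tau_i}\cV_{\tau_{i-1}}$ is orthogonal to $\cV_{\tau_j}$ for $j<i$, because $Y_i\subset\bH_{\tau_i}$ and $\iota_{\tau_i}\cV_{\tau_j}\subset\iota_{\tau_i}\cV_{\tau_{i-1}}$. In particular, the $Y_i$ are mutually orthogonal. Let $y=\sum_iy_i\ne0$ with $y_i\in Y_i$, and let $y_j$ be the first non-zero term. Then $y\in\bH_{\tau_j}$ and $\langle y,y_j\rangle\ne0$, so $y\in O$ by \eqref{O}. Hence $\dim\bigoplus_iY_i\le n$, which is \eqref{count}. In particular, $\dim\cV_\tau=\mathsf d(0,\tau)\le n$.

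\underline{Step 2: Local generators}. Fix $a\in[0,T)$. We construct a finite-dimensional space $\Psi_a\subset\bH_a$ such that $\iota_\tau:\Psi_a\to\cV_\tau$ is bijective for all $\tau>a$ close to $a$.

By \eqref{count}, there is $\ep>0$ with $\mathsf d(\tau,\tau')=0$ for $a<\tau<\tau'<a+\ep$; otherwise we could find $n+1$ disjoint intervals with $\mathsf d\ge1$. So $\dim\cV_\tau$ is non-increasing and bounded on $(a,a+\ep)$, and it is constant after we decrease $\ep$. The maps $\iota_{\tau'}:\cV_\tau\to\cV_{\tau'}$ are then bijective. Hence there are functions $\psi_1,\dots,\psi_l$ on $(a,T)$ such that $\iota_\tau\psi_1,\dots,\iota_\tau\psi_l$ is a basis of $\cV_\tau$ for each $\tau\in(a,a+\ep)$. We take $\Psi_a$ to be their span. It remains to show that they are square-integrable near $a$.

Suppose that $\psi_j$ is not. Then $\mathfrak l(x)=\int_a^T\langle\psi_j,x\rangle\dd s$ is an unbounded linear functional on $\bH_{a+}=\bigcup_{\tau>a}\bH_\tau$. By \eqref{O}, $\mathfrak l(x)\ne0$ implies $x\in O$. We construct, for every $k$, a linear map $g_k:\bR^k\to\bH_{a+}$ that sends the boundary of $[-1,1]^k$ into $O$. For $k=0$ the boundary is empty. Given $g_k$, take $y\in\bH_{a+}$ with $\mathfrak l(y)=1$ and $\|y\|$ small, and put
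\[
g_{k+1}(z,\vartheta)=g_k(z)+\bigl(\vartheta-\mathfrak l(g_k(z))\bigr)y .
\]
If $|\vartheta|=1$, this point lies in $O$ because $\mathfrak l$ takes the value $\vartheta$ on it. If $z$ is on the boundary of $[-1,1]^k$ and $|\vartheta|\le1$, then the point is uniformly close to a compact subset of the open set $O$, so it lies in $O$ when $\|y\|$ is small enough. This completes the induction, and $g_{n+1}$ contradicts the Borsuk--Ulam theorem.

By \eqref{F}, $\cV_a\subset\Psi_a$. Therefore $\mathsf d(a,\tau)=\dim(\Psi_a\ominus\cV_a)$ for $\tau>a$ close to $a$.

\underline{Step 3: Global generators}. Put $a_0=0$. As long as $a_k<T$, let $a_{k+1}\in(a_k,T]$ be the largest number such that $\cV_\tau=\iota_\tau\Psi_{a_k}$ for all $\tau\in(a_k,a_{k+1})$.

Suppose that $a=a_{k+1}<T$. Since $\cH_a[f]v=\lim_{\tau\uparrow a}\iota_a\cH_\tau[f](v|_{(0,\tau)})$, we have $\cV_a=\iota_a\Psi_{a_k}$. The maximality of $a$ then forces $\Psi_a\ne\cV_a$. On the other hand, \eqref{count} and Step 2 give $\sum_k\dim(\Psi_{a_k}\ominus\cV_{a_k})\le n$. So the sequence reaches $T$ after finitely many steps, and the space
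\[
\Psi=\sum_k(\Psi_{a_k}\ominus\cV_{a_k})
\]
has dimension at most $n$. By induction on $k$, $\Psi_{a_k}\subset\iota_{a_k}\Psi$. Hence $\cV_\tau\subset\iota_\tau\Psi$ for every $\tau$.

For each rational $\tau$ and a.e.\ $t<\tau$, the columns of $\iota_\tau f(\cdot,t)$ belong to $\cV_\tau$. By \eqref{F}, the columns of $f(\cdot,t)$ belong to $\iota_t\Psi$ for a.e.\ $t$.
\end{proof}

\begin{lemm}\label{parrott}
Let $M_{11},M_{21},M_{22}$ be Hilbert--Schmidt operators between real Hilbert spaces. Suppose that the column $\binom{M_{11}}{M_{21}}$ and the row $(M_{21}\ M_{22})$ both satisfy $s_{n+1}<\delta$. Then there is a Hilbert--Schmidt operator $M_{12}$ such that $M=(M_{ij})_{i,j=1,2}$ satisfies $s_{n+1}(M)<\delta$.
\end{lemm}

\begin{proof}
Choose $\delta'<\delta$ that exceeds both given singular values and is not a singular value of $M_{21}$. For a compact operator $Y$, put $\widetilde Y=\begin{psmallmatrix}\delta'I&Y\\Y^*&\delta'I\end{psmallmatrix}$. The negative index of $\widetilde Y$ is the number of singular values of $Y$ above $\delta'$. The operator $\widetilde M_{21}$ is invertible; let $k$ be its negative index.

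The Schur complement of $\widetilde M_{21}$ in $\widetilde M$ has the form
\[
\Sigma=\begin{pmatrix}\Sigma_1&M_{12}-Y_0\\(M_{12}-Y_0)^*&\Sigma_2\end{pmatrix}.
\]
Here $Y_0$ is Hilbert--Schmidt and does not depend on $M_{12}$. The operators $\Sigma_1$ and $\Sigma_2$ are the Schur complements of $\widetilde M_{21}$ in $\widetilde Y$, for $Y$ the given column and the given row, respectively. The negative index is additive under Schur complementation, so $\Sigma_i$ has negative index $k_i\le n-k$.

Each $\Sigma_i$ is $\delta'I$ plus a compact self-adjoint operator. Let $y_1,\dots,y_{k_1}$ and $y_1',\dots,y'_{k_2}$ be orthonormal eigenvectors of $\Sigma_1$ and $\Sigma_2$ for their negative eigenvalues. Put
\[
M_{12}=Y_0+c\sum_{i\le k_1\wedge k_2}\langle y_i',\cdot\rangle y_i .
\]
For large $c$, the operator $\Sigma$ is the orthogonal sum of $k_1\wedge k_2$ blocks of size two with negative determinant, $|k_1-k_2|$ negative blocks of size one, and a non-negative operator. So $\widetilde M$ has negative index $k+k_1\vee k_2\le n$, that is, $s_{n+1}(M)\le\delta'$.
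\end{proof}

\begin{lemm}\label{complete}
Let $f\in L^2(\triangle;\bR^{d\times\ell})$, let $n\ge0$ and $m\ge1$ be integers, and let $\delta>h_n(f)+\|f\|/\sqrt m$. There are square-integrable kernels $L$ and $F$ on $(0,T)^2$ such that $L=0$ on $\triangle$, $F(s,t)=\psi(s)\beta(t)$ with $\psi\in L^2(0,T;\bR^{d\times n})$ and $\beta\in L^2(0,T;\bR^{n\times\ell})$, and
\[
\|f+L-F\|_\op\le\delta,\qquad \|f-F\one_\triangle\|_\op\le\delta\bigl(4+\log_2(m(n+1))\bigr).
\]
\end{lemm}

\begin{proof}
Choose $0=\tau_0<\dots<\tau_m=T$ with $\int_{\tau_{j-1}}^{\tau_j}\|f(\cdot,t)\|^2\dd t=\|f\|^2/m$. The rectangles $\mathsf S_j=(\tau_{j-1},T)\times(\tau_{j-1},\tau_j)$ cover $\triangle$ up to a null set. Let $f_j$ be the restriction of $f$ to $(\tau_{j-1},T)\times(0,\tau_j)$. It consists of $\cH_{\tau_{j-1}}[f]$ and a block of norm at most $\|f\|/\sqrt m$. Hence $s_{n+1}(f_j)<\delta$.

We define by induction a kernel $M$ on $(0,T)\times(0,\tau_j)$ that equals $f$ on $\mathsf S_1\cup\dots\cup\mathsf S_j$ and satisfies $s_{n+1}(M)<\delta$. For $j=1$, take $M=f_1$. For $j\ge2$, split both variables at $\tau_{j-1}$. The first block column is the kernel already constructed, and the second block row is $f_j$. Lemma \ref{parrott} fills in the remaining block. At $j=m$, put $L=M-f$, and let $F$ consist of the first $n$ terms of the singular value decomposition of $M$. Then $E=f+L-F$ satisfies $\|E\|_\op\le\delta$.

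For the second estimate, note that $f-F\one_\triangle=E\one_\triangle$. Since $L=0$ on $\mathsf S_j$, the operator $F\one_{\mathsf S_j}$ has norm at most $2\delta$. Its rank is at most $n$, so $\|F\one_{\mathsf S_j}\|^2\le4n\delta^2$. Therefore
\[
\|E\one_\triangle\|\le\|f\|+2\delta\sqrt{mn}\le3\delta\sqrt{m(n+1)} .
\]
Let $k=\lceil\log_2(m(n+1))\rceil$. Split $(0,T)$ into $2^k$ consecutive intervals that carry equal parts of the integral of $t\mapsto\int_t^T|E(s,t)|^2\dd s$, and group them dyadically. Up to a null set, $\triangle$ is the disjoint union of the $2^k$ diagonal triangles and of $k$ generations of rectangles. Each rectangle is the product of the right and the left half of a dyadic group.

Within one generation, the rectangles have disjoint sets of rows and disjoint sets of columns. The restriction of $E$ to their union thus has operator norm at most $\delta$. The restriction of $E$ to the diagonal triangles is block diagonal, with norm at most $2^{-k/2}\|E\one_\triangle\|\le3\delta$. Hence $\|E\one_\triangle\|_\op\le(k+3)\delta$.
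\end{proof}

\begin{thebibliography}{99}

\bibitem{AMP} E.~Abi Jaber, E.~Miller and H.~Pham, Linear-quadratic control for a class of stochastic Volterra equations: solvability and approximation, \emph{Ann. Appl. Probab.} 31 (2021).

\bibitem{AAK} V.~M.~Adamyan, D.~Z.~Arov and M.~G.~Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem, \emph{Math. USSR-Sb.} 15 (1971).

\bibitem{Ar} W.~Arveson, Interpolation problems in nest algebras, \emph{J. Funct. Anal.} 20 (1975).

\bibitem{BB1} C.~Bayer and S.~Breneis, Markovian approximations of stochastic Volterra equations with the fractional kernel, \emph{Quant. Finance} 23 (2023).

\bibitem{BB2} C.~Bayer and S.~Breneis, Weak Markovian approximations of rough Heston, arXiv:2309.07023.

\bibitem{DHM} R.~A.~DeVore, R.~Howard and C.~Micchelli, Optimal nonlinear approximation, \emph{Manuscripta Math.} 63 (1989).

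\bibitem{DV} P.~Dewilde and A.-J.~van der Veen, \emph{Time-Varying Systems and Computations}, Kluwer, 1998.

\bibitem{DP} T.~E.~Duncan and B.~Pasik-Duncan, Linear-quadratic fractional Gaussian control, \emph{SIAM J. Control Optim.} 51 (2013).

\bibitem{GW} J.~Gong and T.~Wang, Causal feedback strategies for controlled stochastic Volterra systems: a unified treatment, arXiv:2406.11009.

\bibitem{GLS} G.~Gripenberg, S.-O.~Londen and O.~Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.

\bibitem{HW1} Y.~Hamaguchi and T.~Wang, Linear-quadratic stochastic Volterra controls I: Causal feedback strategies, arXiv:2204.08333.

\bibitem{HW2} Y.~Hamaguchi and T.~Wang, Linear-quadratic stochastic Volterra controls II: Optimal strategies and Riccati--Volterra equations, arXiv:2204.10239. Statement numbers refer to the version of April 2022.

\bibitem{JR} C.~R.~Johnson and L.~Rodman, Inertia possibilities for completions of partial Hermitian matrices, \emph{Linear Multilinear Algebra} 16 (1984).

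\bibitem{KW} M.~A.~Kaashoek and H.~J.~Woerdeman, Unique minimal rank extensions of triangular operators, \emph{J. Math. Anal. Appl.} 131 (1988).

\bibitem{KLV} M.~L.~Kleptsyna, A.~Le Breton and M.~Viot, About the linear-quadratic regulator problem under a fractional Brownian perturbation, \emph{ESAIM Probab. Stat.} 7 (2003).

\bibitem{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski, The main triangle projection in matrix spaces and its applications, \emph{Studia Math.} 34 (1970).

\bibitem{La} A.~A.~Laptev, Spectral asymptotic behavior of a class of integral operators, \emph{Mat. Zametki} 16 (1974), 741--750.

\bibitem{Pa} S.~Parrott, On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem, \emph{J. Funct. Anal.} 30 (1978).

\bibitem{SGLH} O.~Sabag, G.~Goel, S.~Lale and B.~Hassibi, Regret-optimal LQR control, arXiv:2105.01244.

\bibitem{WYZ} H.~Wang, J.~Yong and C.~Zhou, Linear-quadratic optimal controls for stochastic Volterra integral equations: causal state feedback and path-dependent Riccati equations, arXiv:2204.08694.

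\end{thebibliography}

\end{document}
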